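# FULLY DECOUPLING THE SAMPLES IN MARS CHANGES THE RATE UNDER RANDOM RESHUFFLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

VENUS extends the variance-reduced estimator MARS by moving a fraction $\tau$ of its refresh weight to an independent sample. Its analysis, which assumes i.i.d. sampling, gains a constant factor and favors $\tau=1/2$. We determine how much decoupling can gain when the samples come from two independently reshuffled streams over a fixed number $n$ of smooth nonconvex components.

We study the Euclidean update with constant parameters, an exact initial gradient and the mean squared gradient criterion. For every correction scale $\gamma$ and every split $\tau$, we prove upper and lower complexity bounds that match up to factors depending only on $n$. The lower bounds assume a small target accuracy $\varepsilon$ and $L\Delta\le\sigma^2$, where $L$, $\Delta$ and $\sigma^2$ bound the smoothness, initial gap and variance.

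Every fixed choice with $\gamma>0$ and $\tau<1$, including the balanced split, needs $\Theta(\varepsilon^{-3})$ iterations. MARS with its best $\gamma$ needs $\Theta(\varepsilon^{-8/3})$, whereas full decoupling, $\gamma=\tau=1$, needs $\Theta(\varepsilon^{-5/2})$. Over all similarity constants in our range, the largest gain of tuned VENUS over tuned MARS has order $\sqrt{\sigma/\varepsilon}$. For updates defined by a linear minimization oracle (LMO), shuffled refresh with i.i.d. transport achieves $O(\varepsilon^{-5/2})$. With a fixed $\gamma>0$ and even $n$, MARS on a cyclic stream needs $\Omega(\varepsilon^{-3})$.

## 1 INTRODUCTION

Training for several passes over $n$ fixed minibatches is a finite-sum problem,

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

with possibly nonconvex components. We study the VENUS estimator of Anonymous (2026),

$$\begin{aligned}m_{k+1}={}&(1-\beta)\Big(m_k+\gamma\big[\nabla f_{\zeta_{k+1}}(x_{k+1})-\nabla f_{\zeta_{k+1}}(x_k)\big]\Big)\\&+\beta\Big[\tau\nabla f_{\xi_{k+1}}(x_{k+1})+(1-\tau)\nabla f_{\zeta_{k+1}}(x_{k+1})\Big].\end{aligned}\tag{2}$$

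The gradient difference is called the *transport* and the last bracket the *refresh*. Setting $\tau=0$ gives MARS (Yuan et al., 2025; Shulgin et al., 2026), which is ordinary momentum at $\gamma=0$ and STORM (Cutkosky & Orabona, 2019) at $\gamma=1$. Setting $\gamma=\tau=1$ gives the hybrid SARAH–SGD estimator of Tran-Dinh et al. (2022).

Two lines of work bear on the value of the second sample. **The first** assumes i.i.d. sampling and finds constant factors. Liu et al. (2020) show that a shared sample already achieves $O(\varepsilon^{-3})$, which is optimal for general mean-squared smooth oracles (Arjevani et al., 2023). Anonymous (2026) improves the two high-order coefficients of the Euclidean MARS bound by a factor $3/4$ at equal gradient cost. Chayti & Jaggi (2026) obtain a further kind of constant-factor saving by skipping transports at random.

**The second** studies sampling without replacement. Rates of $O(\varepsilon^{-3})$ are available for shuffled SGD, momentum and Muon (Mishchenko et al., 2020; Qiu et al., 2024; Huang et al., 2026). Methods that rebuild a gradient estimate after every pass reach $O(n\varepsilon^{-2})$ (Medyakov et al., 2026), as does full-batch gradient descent. Lower bounds for SGD under arbitrary permutations appear in Rajput et al. (2022) and Cha et al. (2023).

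None of these works determines the complexity of (2) on shuffled streams, although the CIFAR-10 experiments of Anonymous (2026) make repeated passes with two independent streams. We show that in this setting the split changes the exponent.

### 1.1 Contributions

(i) For fixed $n$, small $\varepsilon$ and $L\Delta\le\sigma^2$, we find the worst-case complexity of constant-parameter Euclidean VENUS under random reshuffling, uniformly over $(\gamma,\tau)\in[0,1]^2$ (Theorem 1). Its $\varepsilon^{-3}$ coefficient is proportional to $\gamma(1-\tau)$. Thus $\tau=1$ is the optimal split up to constants, and its advantage over tuned MARS is polynomial (Corollary 1).

(ii) In the same setting, no instance-independent rule for choosing the permutations removes the $\varepsilon^{-3}$ term of MARS with a fixed $\gamma>0$ (Proposition 2).

(iii) For LMO updates, we prove an $O(\varepsilon^{-5/2})$ bound with shuffled refresh and i.i.d. transport. We also prove an $\Omega(\gamma\varepsilon^{-3})$ bound for cyclic MARS with even $n$ (Theorem 2).

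## 2 A SHUFFLED SAMPLE BIASES ITS OWN TRANSPORT

The separation comes from one identity. Let $\alpha=(1,-1,0,\dots,0)\in\mathbb R^n$ and $w_l:=\tau\alpha_{\xi_l}+(1-\tau)\alpha_{\zeta_l}$.

**Proposition 1** (Pass correlation). *Let $(\xi_1,\dots,\xi_n)$ and $(\zeta_1,\dots,\zeta_n)$ be permutations. Then*

$$U:=\sum_{l<i}\alpha_{\zeta_i}w_l=-(1-\tau)+\tau U',\qquad U':=\sum_{l<i}\alpha_{\zeta_i}\alpha_{\xi_l},\tag{3}$$

*and $|U|\le2$. If the permutations are independent and uniform, then $\mathbb EU'=0$ and $\mathbb EU'^2\ge1/n!$.*

The proof is in Appendix A. Informally, suppose that component $i$ has gradient noise $\alpha_i(\sigma+\delta x)$. The refresh puts $\beta\sigma\sum_{l<i}w_l$ into the momentum, and hence into a step of size $\eta$. The next transport multiplies this step by $\gamma\delta\alpha_{\zeta_i}$. One pass therefore adds about $-\gamma\delta\sigma\eta\beta U$ to the estimator.

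The estimator remembers about $1/\beta$ steps. The mean of $U$ thus leaves an error of order $\gamma(1-\tau)\delta\sigma\eta$, which decreasing $\beta$ does not reduce. Its fluctuation leaves only $\gamma\delta\sigma\eta\sqrt\beta$.

The term $-(1-\tau)$ is the gradient–Hessian correlation familiar from shuffled SGD (Smith et al., 2021; Cha et al., 2023). The new point is that it enters (2) through the transport, where a second stream can remove it.

## 3 THE COMPLEXITY OF VENUS UNDER RANDOM RESHUFFLING

### 3.1 ASSUMPTIONS

Fix $n\ge2$ and $0<\delta\le L$, and write $z_i:=\nabla f_i-\nabla f$. An *instance*, in any dimension, has an $L$-Lipschitz gradient $\nabla f$ and satisfies $f(x_0)-\inf f\le\Delta$. In addition, for all $x,y$,

$$\frac1n\sum_i\|z_i(x)\|_2^2\le\sigma^2,\qquad\frac1n\sum_i\|z_i(x)-z_i(y)\|_2^2\le\delta^2\|x-y\|^2.\tag{4}$$

In this section all norms are Euclidean. We put $\delta_\gamma:=\gamma\delta+(1-\gamma)L$, an admissible $\gamma$-similarity constant in the sense of Shulgin et al. (2026).

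The method starts from $m_0=\nabla f(x_0)$ and combines (2) with $x_{k+1}=x_k-\eta m_k$. Each stream is a concatenation of uniform permutations of $\{1,\dots,n\}$, called *passes*. All permutations are independent.

Let $N^*(\gamma,\tau)$ be the least $N$ for which some constants $\beta\in(0,1]$ and $\eta>0$ ensure

$$\frac1N\sum_{k<N}\mathbb E\|\nabla f(x_k)\|^2\le\varepsilon^2\quad\text{on every instance}.\tag{5}$$

This is the update and criterion of Anonymous (2026, Theorem 3). The gradient cost is at most $n+3N$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors depending only on $n$.

### 3.2 COMPLEXITY RESULTS

**Theorem 1** (Complexity of reshuffled VENUS). *There is $c_n>0$ such that, if $L\Delta\le\sigma^2$ and $\varepsilon\le c_n\delta\Delta/\sigma$, then for all $(\gamma,\tau)\in[0,1]^2$,*

$$N^*(\gamma,\tau)\asymp\frac{L\Delta}{\varepsilon^2}+\frac{\delta\sqrt\sigma\,\Delta}{\varepsilon^{5/2}}+\frac{L^{1/3}\big((1-\gamma)\delta_\gamma\sigma\big)^{2/3}\Delta}{\varepsilon^{8/3}}+\frac{\gamma(1-\tau)\delta\sigma\Delta}{\varepsilon^3}.\tag{6}$$

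*The lower bound holds already in dimension one.*

Appendix B proves the upper bound and Appendix C the lower bound. With everything else fixed and $\varepsilon\to0$, there are three regimes.

| Parameters | Examples | Complexity |
|---|---|---|
| $\gamma>0$ and $\tau<1$ | STORM, MARS, balanced VENUS | $\Theta(\varepsilon^{-3})$ |
| $\gamma=0$, or $\gamma<1$ and $\tau=1$ | no transport, or scaled independent transport | $\Theta(\varepsilon^{-8/3})$ |
| $\gamma=\tau=1$ | full independent transport | $\Theta(\varepsilon^{-5/2})$ |

**Corollary 1** (The value of decoupling). *Under the assumptions of Theorem 1, let $r:=\sigma/\varepsilon$. For every $\tau\le1/2$,*

$$\min_\gamma N^*(\gamma,\tau)\asymp\frac\Delta{\varepsilon^2}\Big(L+\min\{\delta r,\,Lr^{2/3}\}\Big),$$

*whereas*

$$\min_{\gamma,\tau}N^*(\gamma,\tau)\asymp N^*(1,1)\asymp\frac\Delta{\varepsilon^2}\big(L+\delta\sqrt r\big).$$

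*Proof.* Measure (6) in units of $\Delta/\varepsilon^2$. For $\gamma\le1/2$ its third term has order $Lr^{2/3}$. For $\gamma\ge1/2$ and $\tau\le1/2$ its fourth term has order $\delta r$. The choices $\gamma=0$ and $\gamma=1$ attain the resulting bounds. Both terms vanish at $\gamma=\tau=1$. □

**Comparison with coupled MARS.** The ratio of the two tuned complexities is always $O(\sqrt r)$. It has order $\sqrt r$ when $Lr^{-1/2}\le\delta\le Lr^{-1/3}$, and order $r^{1/6}$ when $\delta=L$. Charging for the third gradient changes only a constant. The balanced split gains at most a constant factor over MARS.

A different shuffling rule does not remove the obstruction for a shared sample.

**Proposition 2** (Arbitrary permutations). *Keep the assumptions of Theorem 1, but let $\tau=0$ and draw the sequence of permutations from any law that does not depend on the instance. There is $C_n$ such that, if $\gamma\ge C_n\sqrt{\varepsilon/\sigma}$, then (5) requires $N\gtrsim\gamma\delta\sigma\Delta/\varepsilon^3$.*

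This covers fixed orders, shuffling once and alternating reversals. The proof is in Appendix C.5.

## 4 DECOUPLING ALSO CHANGES THE RATE OF LMO UPDATES

Now let $x_{k+1}=x_k+s_k$ with $s_k\in\arg\min_{\|s\|\le\eta}\langle m_k,s\rangle$ for a general norm (Pethick et al., 2025). Keep $m_0=\nabla f(x_0)$, the gap $\Delta$ and (4). Assume $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$. Choose $\bar\rho$ with $\|v\|_*\le\bar\rho\|v\|_2$, and put $\sigma_*:=\bar\rho\sigma$ and $\delta_*:=\bar\rho\delta$. With two streams, the refresh and transport can follow different sampling rules.

**Theorem 2** (LMO updates).

*(a) Let $\gamma=\tau=1$ and $\varepsilon\le\sigma_*$. Let $\xi$ be any concatenation of permutations, and let $\zeta$ be i.i.d. uniform and independent of $\xi$. For suitable constants $\beta,\eta$, we have $N^{-1}\sum_{k<N}\mathbb E\|\nabla f(x_k)\|_*\le\varepsilon$ with*

$$N=O\Big(1+\frac{(L+n\delta_*)\Delta}{\varepsilon^2}+\frac{\delta_*\sqrt{n\sigma_*}\,\Delta}{\varepsilon^{5/2}}\Big),$$

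*where the hidden constant is absolute.*

*(b) Let $\tau=0$, let $n$ be even and let $\zeta_k\equiv k\pmod n$. Suppose $\delta\le L$, $\varepsilon\le\sigma/7$ and $\varepsilon^2\le\gamma\delta\Delta/120$. For every $\beta\in(0,1]$ and $\eta>0$, some instance on $(\mathbb R,|\cdot|)$ has $|f'(x_k)|=2\varepsilon$ for all $k\le\gamma\delta\sigma\Delta/(256\varepsilon^3)$.*

For fixed $n$, part (a) lowers the best exponent in Theorem 1 of Anonymous (2026) from $3$ to $5/2$. The proofs are in Appendix D.

## 5 SCOPE AND LIMITATIONS

- *One family of methods.* The lower bounds concern (2) with constant parameters. As in Drori & Shamir (2020), the hard instance may depend on those parameters. For fixed $n$, full-batch and pass-restarted methods have a better exponent.
- *Fixed $n$.* We do not determine the dependence on $n$ in Theorem 1.
- *Criterion and initialization.* The Euclidean lower bounds use the initial transient. They are statements about (5) with $m_0=\nabla f(x_0)$.
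- *LMO updates.* We do not show that Theorem 2(a) is tight. Theorem 2(b) does not cover $\gamma=0$ or random reshuffling.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked.

## REFERENCES

Anonymous. VENUS: Decoupling the samples in MARS benefits small-batch training. Submission to ICLR 2027, 2026.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. In *ICML*, 2023.

E. M. Chayti and M. Jaggi. Randomized momentum transport with cheap predictors. *arXiv:2610.13789*, 2026.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. In *NeurIPS*, 2019.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. In *ICML*, 2020.

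K. Huang, S. Pu, and K. H. Johansson. Muon attains $O(\varepsilon^{-3})$ iteration complexity under shuffling. *arXiv:2611.18124*, 2026.

D. Liu, L. M. Nguyen, and Q. Tran-Dinh. An optimal hybrid variance-reduced algorithm for stochastic composite nonconvex optimization. *arXiv:2008.09055*, 2020.

D. Medyakov, G. Molodtsov, S. Chezhegov, A. Rebrikov, and A. Beznosikov. Variance reduction methods do not need to compute full gradients: Improved efficiency through shuffling. In *AISTATS*, 2026.

K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. In *NeurIPS*, 2020.

T. Pethick, W. Xie, K. Antonakopoulos, Z. Zhu, A. Silveti-Falls, and V. Cevher. Training deep learning models with norm-constrained LMOs. *arXiv:2502.07529*, 2025.

J. Qiu, B. Ma, and A. Milzarek. Random reshuffling with momentum: Complexity bounds and last-iterate convergence. *arXiv:2404.18452*, 2024.

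S. Rajput, K. Lee, and D. Papailiopoulos. Permutation-based SGD: Is random optimal? In *ICLR*, 2022.

E. Shulgin, T. Gadaev, S. Khirirat, and P. Richtárik. Understanding MARS: When scaling momentum provably helps. In *ICML*, 2026.

S. L. Smith, B. Dherin, D. Barrett, and S. De. On the origin of implicit regularization in stochastic gradient descent. In *ICLR*, 2021.

Q. Tran-Dinh, N. H. Pham, D. T. Phan, and L. M. Nguyen. A hybrid stochastic optimization framework for composite nonconvex optimization. *Mathematical Programming*, 191, 2022.

H. Yuan, Y. Liu, S. Wu, X. Zhou, and Q. Gu. MARS: Unleashing the power of variance reduction for training large models. In *ICML*, 2025.

## A DEFERRED MATERIAL FOR SECTIONS 2 AND 3.1

### A.1 Proof of the pass correlation identity

*Proof of Proposition 1.* For every permutation,

$$2\sum_{l<i}\alpha_{\zeta_i}\alpha_{\zeta_l}=\Big(\sum_i\alpha_i\Big)^2-\sum_i\alpha_i^2=-2,$$

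which gives (3). Only two factors $\alpha_{\zeta_i}$ are nonzero, and the partial sums of $w$ lie in $[-1,1]$, so $|U|\le2$. Independence and uniformity give $\mathbb EU'=0$. With probability $1/n!$ the permutations coincide, and then $U'=-1$. □

### A.2 Recursions and normalization

Write $a:=1-\beta$, $\kappa:=\beta+a\gamma\in[\gamma,1]$, $\lambda:=\gamma(1-\tau)$ and $F_k:=\nabla f(x_k)$. Define the refresh and transport noises

$$u_k:=\tau z_{\xi_k}(x_k)+(1-\tau)z_{\zeta_k}(x_k),\qquad t_k:=z_{\zeta_k}(x_k)-z_{\zeta_k}(x_{k-1}).$$

Then (2) reads

$$m_{k+1}=am_k+\beta F_k+\kappa(F_{k+1}-F_k)+q_{k+1},\qquad q_k:=\beta u_k+a\gamma t_k.\tag{7}$$

Since $1-\kappa=a(1-\gamma)$ and $m_0=F_0$, the error $e_k:=m_k-F_k$ is

$$e_k=\sum_{l=1}^ka^{k-l}q_l-(1-\gamma)\sum_{l=1}^ka^{k-l+1}(F_l-F_{l-1}).\tag{8}$$

For $b\in[0,1)$ and any sequence extended by $G_l=G_0$ for $l<0$, exchanging sums gives

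$$\sum_{l=1}^jb^{j-l}(G_l-G_{l-1})=(1-b)\sum_{l\ge1}b^{l-1}(G_j-G_{j-l}).\tag{9}$$

In Appendices B and C we replace $f_i(x)$ by $(L/\sigma^2)f_i(\sigma x/L)$, so that $L=\sigma=1$. Theorem 1 then assumes $\delta,\Delta\le1$ and $\varepsilon\le c_n\delta\Delta$. It asserts that $N^*\asymp\Gamma\Delta/\varepsilon^2$, where

$$\Gamma:=1+\frac\delta{\sqrt\varepsilon}+\Big(\frac{(1-\gamma)\delta_\gamma}\varepsilon\Big)^{2/3}+\frac{\lambda\delta}\varepsilon.$$

Note that $\max\{\delta,1-\gamma\}\le\delta_\gamma\le\min\{1,\delta+1-\gamma\}$. In these two appendices, $C$ and $O(\cdot)$ depend only on $n$.

## B PROOF OF THE UPPER BOUND

Choose

$$\eta=c/\Gamma,\qquad\beta=K\big(\delta^2\eta^2+(1-\gamma)^2\eta\big).\tag{10}$$

Here $K\ge256$ is taken large and then $c$ small, both depending only on $n$. Since $\beta\le2K\eta$, we may assume that $\beta+\eta$ is below any prescribed constant. The constants in B.1 and B.2 do not depend on $K$ or $c$.

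### B.1 One pass

Let $X_j,M_j,G_j$ be the values of $x_k,m_k,F_k$ at $k=jn$. Let $\mathbb E_j$ condition on the first $j$ passes, and put $R_j:=\|M_j\|+\beta\|G_j\|+\beta$. The noise added during the next pass is

$$Q_j:=\sum_{i=1}^na^{n-i}q_{jn+i}.$$

**Lemma 1** (Pass estimates). *We have $\|m_{jn+i}\|\lesssim R_j$ for $0\le i\le n$, and*

$$\big\|\mathbb E_j[X_{j+1}-X_j]+\eta nM_j\big\|\lesssim\eta\big((\beta+\eta)R_j+\beta\|G_j\|\big),\tag{11}$$

$$\|Q_j\|\lesssim\beta^2+\delta\eta R_j,\qquad\|\mathbb E_jQ_j\|\lesssim(\beta+\delta\eta)\delta\eta R_j+\lambda\delta\eta\beta.\tag{12}$$

*Proof.* Drop $j$ and index the pass by $0,\dots,n$. Each $z_i$ is bounded by $\sqrt n$ and is $\sqrt n\,\delta$-Lipschitz. With $\bar m:=\max_k\|m_k\|$, equation (7) gives

$$\|m_{k+1}-m_k-\beta u_{k+1}\|\lesssim(\beta+\eta)\bar m+\beta\|G\|.$$

Summing and absorbing the first term yields $\bar m\lesssim R$. Hence $\|t_k\|\lesssim\delta\eta R$.

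Let $u_k^0$ be $u_k$ with $x_k$ replaced by $X$. Then

$$\mathbb Eu_k^0=0,\qquad\sum_{k=1}^nu_k^0=0,\qquad\|u_k-u_k^0\|\lesssim\delta\eta R.$$

It follows that $\|\mathbb Em_k-M\|\lesssim(\beta+\eta)R+\beta\|G\|$, which proves (11). The refresh part of $Q$ equals

$$\beta\sum_k(a^{n-k}-1)u_k^0+O(\beta\delta\eta R),$$

and its first term is centered and $O(\beta^2)$.

It remains to bound $\mathbb Et_k$. Define $(\tilde x_k,\tilde m_k)$ by running (7) from the same state with $q_k$ replaced by $\beta\tau z_{\xi_k}(\tilde x_k)$. This path is independent of the $\zeta$-permutation, so $\mathbb Ez_{\zeta_k}(\tilde x_l)=0$ for all $k,l$.

Let $D:=\max_k\|m_k-\tilde m_k\|$. Then $\|x_k-\tilde x_k\|\le n\eta D$, and subtracting the two recursions gives

$$D\lesssim(\beta+\eta)D+\delta\eta R+(1-\tau)\beta.$$

Absorbing the first term, we obtain $\|\mathbb Et_k\|\lesssim\delta\eta\big(\delta\eta R+(1-\tau)\beta\big)$. Since $t_k$ has coefficient $a\gamma$ in $q_k$, (12) follows. □

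### B.2 Estimator tracking

Run $J$ passes. For a sequence $A$, write

$$[A]:=\Big(\frac1J\sum_{j<J}\mathbb E\|A_j\|^2\Big)^{1/2}.$$

Put $S:=[M]+[G]$, so that $[R]\le S+\beta$.

**Lemma 2** (Tracking error). *For large $K$ and small $c$,*

$$[M-G]\le\frac S4+\sqrt{\frac\Delta{\eta J}}+C\big(\beta^{3/2}+\eta\beta+\delta\eta\sqrt\beta+\lambda\delta\eta\big).$$

*Proof.* Let $b:=a^n\le1-\beta$ and $(\mathcal SA)_j:=\sum_{l<j}b^{j-1-l}A_l$. The triangle inequality gives $[\mathcal SA]\le[A]/\beta$. For martingale differences, orthogonality gives $[\mathcal SA]\le[A]/\sqrt\beta$.

At $k=jn$, the first sum in (8) is $(\mathcal SQ)_j$. Split $Q_j$ into its conditional mean and the remainder. By (12) and $\delta\eta\le\sqrt{\beta/K}$,

$$[\mathcal SQ]\lesssim\beta^{3/2}+\frac{\delta\eta}{\sqrt\beta}[R]+\lambda\delta\eta\le\frac S{\sqrt K}+\beta^{3/2}+\delta\eta\sqrt\beta+\lambda\delta\eta.$$

In the second sum of (8), pass $l$ contributes $b^{j-1-l}\big(G_{l+1}-G_l+O(\beta\eta R_l)\big)$. This sum therefore differs from the expression $H_j$ in (9) by a sequence of norm $O(\eta(S+\beta))$. We bound $H$ in two cases.

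*Case $1-\gamma\le1/16$.* In (9), $G_0$ has total weight $b^{j-1}$ for $j\ge1$. Thus $[H]\le2[G]+\|G_0\|/\sqrt{\beta J}$. Since $\|G_0\|^2\le2\Delta$ and $\beta\ge K(1-\gamma)^2\eta$,

$$(1-\gamma)[H]\le S/8+\sqrt{\Delta/(\eta J)}.$$

*Case $1-\gamma>1/16$.* Now $\eta\le256\beta/K\le\beta$. We have $\|G_j-G_{j-l}\|\le\|X_j-X_{j-l}\|$. Split each increment of $X$ into its conditional mean and the remainder. Lemma 1 gives

$$[G_\cdot-G_{\cdot-l}]\lesssim l\eta\big(S+\beta(\beta+\eta)\big)+\sqrt l\,\eta(S+\beta).$$

Under the weights in (9), the mean of $l$ is at most $1/\beta$. Hence $[H]\lesssim S/K+\beta^{3/2}$.

In both cases the total coefficient of $S$ is at most $1/8+C/\sqrt K+C\eta\le1/4$. □

### B.3 Complexity consequence

Smoothness and Lemma 1 give

$$\mathbb E_jf(X_{j+1})\le f(X_j)-\eta n\langle G_j,M_j\rangle+C\eta\|G_j\|\big((\beta+\eta)R_j+\beta\|G_j\|\big)+C\eta^2R_j^2.$$

Use $2\langle G,M\rangle=\|G\|^2+\|M\|^2-\|M-G\|^2$ and sum over passes:

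$$\frac{S^2}2\le\frac{2\Delta}{\eta nJ}+[M-G]^2+C(\beta+\eta)(S^2+\beta^2).$$

Insert Lemma 2 and absorb the terms in $S^2$. With $K$ now fixed, (10) yields

$$\begin{aligned}S^2&\lesssim\frac\Delta{\eta J}+(\beta+\eta)\beta^2+\delta^2\eta^2\beta+(\lambda\delta\eta)^2\\&\lesssim\frac\Delta{\eta J}+(\delta\eta)^4+(1-\gamma)^2\delta_\gamma^2\eta^3+(\lambda\delta\eta)^2\lesssim\frac\Delta{\eta J}+c^2\varepsilon^2.\end{aligned}$$

Within pass $j$ we have $\|F_k\|\le\|G_j\|+C\eta R_j$. The left side of (5) is therefore $O(S^2+\eta^2\beta^2)$, which obeys the same bound. Taking $c$ small and $J=\lceil C\Delta/(\eta\varepsilon^2)\rceil$ proves $N^*\le nJ\lesssim\Gamma\Delta/\varepsilon^2$. □

## C PROOF OF THE LOWER BOUND

Fix $(\beta,\eta,N)$ satisfying (5), and put

$$\theta:=N\varepsilon^2/\Delta,\qquad\bar\eta:=\min\{\eta,1\}.$$

We must show $\theta\gtrsim\Gamma$. Each lemma applies (5) to particular instances and obtains a constraint on the parameters.

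All instances are one-dimensional and have $f_i'=f'+\alpha_i\psi$. They satisfy (4) whenever $|\psi|\le1$ and $\psi$ is $\delta$-Lipschitz. Write $y_k:=\alpha_{\zeta_k}$ and $W_k:=\sum_{l\le k}w_l$. Both $W_k$ and the partial sums of $y$ lie in $[-1,1]$ and vanish after every pass.

### C.1 The stepsize

**Lemma 3** (Stepsize range). *We have $\theta\ge2$ and $\theta\ge1/(8\bar\eta)$. If $\gamma\ge1/2$, then $\eta<16$.*

*Proof.* Take $\psi=0$. For $f=x^2/2$ and $x_0^2=2\Delta$, the term $k=0$ of (5) gives $\theta\ge2$.

On this instance $F_1=(1-\eta)F_0$ and

$$F_{k+2}=(2-\beta-\kappa\eta)F_{k+1}-a(1-\gamma\eta)F_k.$$

Suppose $\gamma\ge1/2$ and $\eta\ge16$. Then $|a(1-\gamma\eta)|\le\kappa\eta$. So $|F_{k+1}|\ge2|F_k|$ implies $|F_{k+2}|\ge(\kappa\eta/2-2)|F_{k+1}|\ge2|F_{k+1}|$. All gradients then exceed $\varepsilon$, contradicting (5).

Finally, let $f'(x)$ be $x$ clipped to $[-2\varepsilon,2\varepsilon]$, and take $x_0=\Delta/(2\varepsilon)$. While the iterates remain above $2\varepsilon$, we have $m_k=F_k=2\varepsilon$. If $\theta\le1/(8\eta)$, then $x_k\ge x_0/2\ge2\varepsilon$ for all $k<N$, again contradicting (5). □

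From now on $f=\mu x^2/2$ with $0<\mu\le1$. Put $\omega:=\mu\eta$ and $p:=\beta+\kappa\omega$. Then

$$F_{k+1}=F_k-\omega m_k,\qquad m_{k+1}=(1-p)m_k+\beta F_k+q_{k+1},\tag{13}$$

where $q_k=\beta w_k\psi(x_k)+a\gamma t_k$ and $t_k=y_k(\psi(x_k)-\psi(x_{k-1}))$. The variable $Y_k:=m_k-(p/\omega)F_k$ satisfies

$$Y_{k+1}-Y_k=\beta F_k+q_{k+1},\qquad\sum_{k=s}^{s+T-1}Y_k=\frac{F_s-F_{s+T}}\omega-\frac p\omega\sum_{k=s}^{s+T-1}F_k.\tag{14}$$

These identities let us bound accumulated noise by gradients.

### C.2 The refresh weight cannot be too small

**Lemma 4** (Initial transient). *We have $\theta\max\{\beta,1/N\}\gtrsim(1-\gamma)^2+\delta^2\bar\eta$.*

*Proof.* Let $T:=\lfloor\min\{1/\beta,N/3\}\rfloor\ge1$. It suffices to bound $\theta/T$ below by the right side. Let $K$ be a large constant. If $T\le K/\bar\eta$, Lemma 3 gives the claim. Assume therefore that $\beta\le1/T<\bar\eta/K$.

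Consider an instance with $\omega\gtrsim\bar\eta$. Then $\omega T\gtrsim1$ and $p/\omega\lesssim1$, and (5) gives $\sum_{k<3T}\mathbb EF_k^2\le\theta\Delta$. Apply (14) and Cauchy–Schwarz, and average over $s\in[T,2T)$. For some such $s$,

$$\mathbb E\Big(Y_0+\frac1T\sum_{k=s}^{s+T-1}\sum_{l=1}^kq_l\Big)^2\lesssim\frac{\theta\Delta}T.\tag{15}$$

The same holds for a randomly chosen instance.

*Drift.* Take $\mu=1$, $\psi=0$ and $x_0^2=2\Delta$. Then $Y_0=(a(1-\gamma)-\beta/\eta)x_0$. Also $a\ge1/2$ and $(\beta/\eta)^2\le1/(T\bar\eta)\le8\theta/T$. So (15) gives $(1-\gamma)^2\lesssim\theta/T$. This proves the lemma unless $\gamma\ge31/32$, which we now assume.

*A random instance.* Let $\mu=1/(256n)$ and $x_0=\sqrt\Delta$. By Lemma 3, $\omega\le1/(16n)$. Put $\ell:=\omega x_0/8$ and $\delta':=\delta\mu/16$. The cells

$$I_i:=[x_0-i\ell,\ x_0-(i-1)\ell),\qquad1\le i\le4/\omega,$$

lie in $[x_0/2,x_0)$ and cover $[3x_0/4,x_0)$. Let $\psi$ be continuous with $\psi(x_0)=0$, slope $\delta'v_i$ on $I_i$, and slope zero elsewhere. The $v_i$ are independent uniform signs, independent of the streams. Both $\sup|\psi|$ and the total variation of $\psi$ are at most $\delta'x_0/2$.

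We claim that $|e_k|\le\mu x_0/8$ for all $k$. Suppose this holds up to $k$. For $l\le k$, the relation $x_{l+1}=(1-\omega)x_l-\eta e_l$ shows that:

- from $[x_0/2,x_0]$, the iterate moves down by between $3\ell$ and $9\ell$;
- from $[-x_0/2,x_0/2]$, it stays in that interval.

Thus the path up to $x_{k+1}$ stays in $[-x_0,x_0]$ and crosses each cell at most once. By (8) and (9),

$$|e_{k+1}|\le2(1-\gamma)\mu x_0+\sup|\psi|+\sum_{l\le k+1}|t_l|\le\mu x_0/16+\delta'x_0\le\mu x_0/8.$$

This proves the claim. For large $K$, all cells have been crossed by time $T$. Summation by parts gives $|\sum_{l\le k}w_l\psi(x_l)|\le\delta'x_0$. Hence, for $k\ge T$,

$$\Big|\sum_{l\le k}q_l-a\gamma t_*\Big|\le\beta\delta'x_0,\qquad t_*:=-\delta'\sum_iv_iB_i,\qquad B_i:=\sum_ly_l\,\big|I_i\cap[x_l,x_{l-1}]\big|.$$

*The variance of $t_*$.* Let $x_l$ be the first iterate below the upper endpoint of $I_i$. It is computed from $\psi(x_0),\dots,\psi(x_{l-1})$, so it depends only on the streams and $v_1,\dots,v_{i-1}$. Steps in the cells have length at least $3\ell$. Therefore $I_i$ is crossed during steps $l$ and $l+1$, in proportions determined by $x_l$.

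It follows that $B_i$ does not depend on $v_i,v_{i+1},\dots$. Consequently

$$\mathbb Et_*=0,\qquad\mathbb Et_*^2=\delta'^2\sum_i\mathbb EB_i^2.$$

The first $\lfloor1/(8n\omega)\rfloor\ge1/(16n\omega)$ passes stay in $[3x_0/4,x_0]$. Each has two steps with $y_l\ne0$, and each such step contains a whole cell, for which $B_i^2=\ell^2$. Thus

$$\mathbb Et_*^2\gtrsim\delta^2\ell^2/\omega\gtrsim\delta^2\bar\eta\Delta.$$

Finally, $Y_0$ is deterministic, $a\gamma\ge1/4$, and $\beta\delta'x_0\le\delta\sqrt{\bar\eta\Delta}/K$. For large $K$, (15) gives $\delta^2\bar\eta\lesssim\theta/T$. □

### C.3 Persistent noise

Let $T$ be a multiple of $n$ with $4T\le N$. Draw $s$ uniformly from the multiples of $n$ in $[0,N-2T)$, independently of the streams. For every random sequence $A$ and every $0\le i\le2T$,

$$\mathbb EA_{s+i}^2\le\frac{2n}N\sum_{k<N}\mathbb EA_k^2.\tag{16}$$

In particular $\|F_{s+i}\|_{L^2}\lesssim\varepsilon$. Define

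$$\varphi_i:=\frac{\min\{i,2T-i\}}T,\qquad V(A):=\sum_{i=1}^{2T}\varphi_iA_{s+i}.$$

The first identity in (14) gives

$$\frac1T\sum_{k=s}^{s+T-1}(Y_{k+T}-Y_k)=V(q)+\beta\sum_i\varphi_iF_{s+i-1}.$$

The second identity then gives

$$\|V(q)\|_{L^2}\lesssim\varepsilon\Big(\frac1{\omega T}+1+\frac\beta\omega+\beta T\Big).\tag{17}$$

**Lemma 5** (Refresh noise). *If $N\beta\ge8n$, then $\beta\bar\eta\min\{\beta,\bar\eta\}\lesssim\varepsilon^2$. In particular, $\beta\bar\eta\lesssim\varepsilon$.*

*Proof.* Take $\psi=1$, $x_0=0$, $\omega=\bar\eta$ and $T=n\lceil1/\max\{\beta,\omega\}\rceil$. Then

$$V(q)=\frac\beta T\sum_{i=0}^{T-1}(W_{s+T+i}-W_{s+i}).$$

The sum of $W$ over one pass is $\tau A^\xi+(1-\tau)A^\zeta$. Here $A^\xi$ and $A^\zeta$ denote the position of index $2$ minus the position of index $1$ in the respective permutation. These sums are independent and centered, with variance at least $1/2$. Hence $\|V(q)\|_{L^2}\gtrsim\beta/\sqrt T$.

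The right side of (17) is $O(\varepsilon\max\{\beta,\omega\}/\omega)$. Rearranging gives the first claim. The second follows from $\min\{\beta,\bar\eta\}\ge\beta\bar\eta$. □

The next lemma makes the mechanism of Section 2 rigorous.

**Lemma 6** (Transported refresh noise). *Suppose $N\beta\ge8n$. Let $h,\omega>0$ satisfy*

$$h\le\min\{\delta\bar\eta,\omega/2\},\qquad\omega\le\bar\eta,\qquad\beta+\omega\le1/2,\qquad\gamma\omega\ge\varepsilon.$$

*Then, for a constant $C_1\ge1$ depending only on $n$,*

$$\gamma h\Big(1-\tau+\sqrt{\min\{\beta,\omega\}}\Big)\le C_1\big(\varepsilon+\gamma h(\beta+\omega)\big).\tag{18}$$

*Proof.* Take $\mu=\omega/\eta$, $\delta'=h/\eta\le\delta$, $x_0=0$ and $\psi(x)=(1+\sin2\delta'x)/2$. Since $2\delta'\le\mu$,

$$|\psi(x)-1/2|\le|\mu x|,\qquad|\psi'(x)-\delta'|\le\delta'|\mu x|.\tag{19}$$

Let $T=n\lceil1/\min\{\beta,\omega\}\rceil$. Lemma 3 gives $N\omega\ge N\varepsilon\ge2\Delta/\varepsilon\ge8n$, so $4T\le N$. Also $\max\{\varepsilon,1/T\}\le p\le\beta+\omega$.

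*Step 1: the accumulated transport is small.* The right side of (17) is $O(\varepsilon\beta T)$. Apply (17) to this instance and to the instance with $\psi=1/2$, whose noise is $\beta w/2$. We have

$$q_k-\beta w_k/2=a\gamma t_k+\beta w_k(\psi(x_k)-1/2).$$

Therefore (19) and $a\ge1/2$ yield

$$\gamma\,\mathbb E|V(t)|\lesssim\varepsilon\beta T.\tag{20}$$

*Step 2: its main term.* Put $\hat m_k:=m_k-\beta W_k/2$, so $\hat m_0=0$. By (13),

$$\hat m_{k+1}=(1-p)\hat m_k-\tfrac12p\beta W_k+\beta F_k+\beta w_{k+1}\big(\psi(x_{k+1})-\tfrac12\big)+a\gamma t_{k+1}.$$

Here $|a\gamma t_{k+1}|\le a\gamma h|m_k|\le(p/2)(|\hat m_k|+\beta/2)$. With $g_k:=p\beta+\beta(|F_k|+|F_{k+1}|)$, we obtain

$$|\hat m_{k+1}|\le(1-p/2)|\hat m_k|+g_k,\qquad|\hat m_{k+1}-\hat m_k|\le2p|\hat m_k|+g_k.$$

By (5) and $\varepsilon\le p$, the root mean square of $g_k$ over $k<N-1$ is $O(p\beta)$. Unroll the first inequality and use (16). Throughout the window, $\hat m_k$ and $m_k$ are $O(\beta)$ in $L^2$, and the increments of $\hat m_k$ are $O(p\beta)$ in $L^2$.

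By (19),

$$t_{k+1}=-hy_{k+1}\big(\beta W_k/2+\hat m_k\big)+O\big(h|m_k|(|F_k|+|F_{k+1}|)\big).$$

By Cauchy–Schwarz, the last term contributes $O(h\beta\varepsilon T)$ to $V(t)$ in $L^1$. For the term in $\hat m_k$, sum by parts using the bounded partial sums of $y$. Its contribution is $O(hT(p\beta+\beta/T))$.

In the term involving $W_k$, freeze $\varphi$ at the start of each pass, at a total cost $O(h\beta)$. All three errors are $O(h\beta pT)$, so

$$\mathbb E\big|V(t)+\tfrac12h\beta Z\big|\lesssim h\beta pT,\qquad Z:=\sum_{j=0}^{2T/n-1}\varphi_{jn}U_j.\tag{21}$$

Here $U_j$ is the variable (3) for pass $j$ of the window.

*Step 3: the main term is large.* The $U_j$ are i.i.d. and bounded. Proposition 1 gives

$$\mathbb EZ^2\gtrsim T^2(1-\tau)^2+T\tau^2\gtrsim T^2(1-\tau)^2+T,\qquad\mathbb EZ^4\lesssim T^4(1-\tau)^4+T^2.$$

By Hölder's inequality,

$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\gtrsim T(1-\tau)+\sqrt T.$$

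Combine this with (20) and (21), and divide by $\beta T$. □

### C.4 Combining the constraints

First suppose $N\beta<8n$. Lemmas 3 and 4 give

$$\varepsilon^2/\Delta=\theta/N\gtrsim(1-\gamma)^2+\delta^2/\theta.$$

Thus $\theta\gtrsim\delta^2\Delta/\varepsilon^2\ge\delta/\varepsilon\ge1$, and $1-\gamma\lesssim\varepsilon/\sqrt\Delta\le\delta$. Every term of $\Gamma$ is then $O(\delta/\varepsilon)$, so $\theta\gtrsim\Gamma$.

Now suppose $N\beta\ge8n$. The same lemmas give

$$\bar\eta\gtrsim\frac1\theta,\qquad\beta\gtrsim\frac{(1-\gamma)^2}\theta+\frac{\delta^2}{\theta^2}.\tag{22}$$

Lemma 5 then implies

$$(1-\gamma)^4\lesssim\varepsilon^2\theta^3.\tag{23}$$

**The two middle terms.** Both are at most $\varepsilon^{-2/3}$. If $\gamma<1/2$, then (23) gives $\theta\gtrsim\varepsilon^{-2/3}$. If $\beta>\bar\eta$, then Lemma 5 gives $\bar\eta^3\lesssim\varepsilon^2$, with the same conclusion.

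In the remaining case, $\gamma\ge1/2$ and $\beta\le\bar\eta$. Lemma 5 gives $\beta^3\lesssim\varepsilon^2$, so $\beta$ is small when $c_n$ is. Take

$$\omega=\min\{\bar\eta,\sqrt\beta/(4C_1)\}\ge\beta,\qquad h=\min\{\delta\bar\eta,\omega/2\}.$$

By (22), $h\gtrsim\delta/\theta$. If $\gamma\omega<\varepsilon$, then $h<\varepsilon$. Otherwise Lemma 6 applies with $C_1(\beta+\omega)\le\sqrt\beta/2$. In either case $h\sqrt\beta\lesssim\varepsilon$. Using (22) again,

$$\delta^4\lesssim\varepsilon^2\theta^4,\qquad\delta^2(1-\gamma)^2\lesssim\varepsilon^2\theta^3.$$

Together with (23), these inequalities bound both middle terms by $O(\theta)$.

**The last term.** Let $K\ge4$ be a large constant. If $\lambda<K\sqrt\varepsilon$, the last term is at most $K$ times the second. If $\delta\bar\eta\le K\varepsilon/\lambda$, Lemma 3 gives $\theta\gtrsim\lambda\delta/\varepsilon$. We show that one of these alternatives holds.

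Otherwise take $h=\sqrt K\,\varepsilon/\lambda$ and $\omega=2h$. Then $h\le\delta\bar\eta$, $\omega\le\bar\eta$ and $\gamma\omega\ge\varepsilon$. Moreover $\omega\le2\lambda/K^{3/2}$, and Lemma 5 gives $\beta\lesssim\varepsilon/\bar\eta\le\lambda/K$.

Since $\lambda\le1-\tau$, a large $K$ ensures $C_1(\beta+\omega)\le(1-\tau)/2$. Lemma 6 now gives $\sqrt K\,\varepsilon=\lambda h\le2C_1\varepsilon$. This is false for $K>4C_1^2$.

Hence $\theta\gtrsim\Gamma$, which completes the proof of Theorem 1. □

### C.5 Arbitrary permutations

*Proof of Proposition 2.* Lemmas 3 and 4 and inequality (17) use only that each pass is a permutation whose law does not depend on the instance. For $\tau=0$, Proposition 1 gives $U_j=-1$, so $|Z|=T/n$ in (21). Thus Lemma 6 remains valid.

We also need $\beta\bar\eta\lesssim\varepsilon$. With $\psi=1$, $x_0=0$ and $\omega=\bar\eta$, equation (13) gives

$$\beta\bar\eta|w_{k+1}|\le2(|F_k|+|F_{k+1}|+|F_{k+2}|).$$

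Since $|w_k|=1$ twice per pass, the bound follows from (5).

If $N\beta<8n$, the first paragraph of C.4 gives $\theta\gtrsim\delta/\varepsilon$. Otherwise its argument for the last term applies with $\lambda=\gamma\ge K\sqrt\varepsilon$ and gives $\theta\gtrsim\gamma\delta/\varepsilon$. □

## D PROOFS FOR LMO UPDATES

We return to the original units. Equations (7) and (8) do not depend on the update rule.

### D.1 Shuffled refresh and i.i.d. transport

*Proof of Theorem 2(a).* Take $\beta=\varepsilon/(24n\sigma_*)\le1/n$. By (8),

$$e_k=\sum_{l\le k}a^{k-l}\big(\beta z_{\xi_l}(x_l)+at_l\big).$$

Conditionally on $\xi$, the $t_l$ are martingale differences with second moment at most $\delta^2\eta^2$. Their contribution has expected Euclidean norm at most $\delta\eta/\sqrt\beta$.

For the refresh, (4) gives $\sum_i\|z_i(x)\|_2\le n\sigma$ and $\sum_i\|z_i(x)-z_i(y)\|_2\le n\delta\|x-y\|$. Consider a complete pass ending at $l_0$. Moving all its evaluations to $x_{l_0}$ costs at most $n^2\delta\eta$. Since $\sum_iz_i(x_{l_0})=0$,

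$$\Big\|\sum_{l\text{ in the pass}}a^{l_0-l}z_{\xi_l}(x_l)\Big\|_2\le n^2(\beta\sigma+\delta\eta).$$

An incomplete pass contributes at most $n\sigma+n^2\delta\eta$. The weights $a^{k-l_0}$ of the complete passes sum to at most $1/(1-a^n)\le2/(n\beta)$. Therefore

$$\mathbb E\|e_k\|_*\le3n\beta\sigma_*+(3n+\beta^{-1/2})\delta_*\eta.$$

We use the LMO descent inequality for $L$-smooth $f$ (Anonymous, 2026, Lemma 1):

$$\eta\|F_k\|_*\le f(x_k)-f(x_{k+1})+2\eta\|e_k\|_*+L\eta^2/2.$$

Summing it bounds the average gradient norm by

$$\frac\Delta{\eta N}+\frac\varepsilon4+\Lambda\eta,\qquad\Lambda:=\frac L2+2(3n+\beta^{-1/2})\delta_*.$$

Choose $\eta=\varepsilon/(2\Lambda)$ and $N=\lceil8\Lambda\Delta/\varepsilon^2\rceil$. □

### D.2 A shared cyclic stream

*Proof of Theorem 2(b).* Put $G:=2\varepsilon$ and $z_i=(-1)^i\psi$, so that $z_{\zeta_k}=(-1)^k\psi$. We distinguish four cases, each assuming that the earlier ones fail.

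*Case 1: $\eta\ge2\pi G/L$.* Choose $P\in[2\pi G/L,4\pi G/L]$ such that $\eta/P$ is an integer. Take $\psi=0$, $x_0=0$ and

$$f(x)=\frac{GP}{2\pi}\sin\frac{2\pi x}P.$$

This function is $L$-smooth, with gap at most $2G^2/L\le\Delta$. By induction, $x_k=-k\eta$ and $m_k=F_k=G$ for all $k$.

In the other cases let $f'(x)$ be $Lx$ clipped to $[-G,G]$, and take $x_0=\Delta/G$. The assumptions give $f'=G$ on $[x_0/2,\infty)$ and $\eta\le x_0/2$.

*Case 2: $\beta\sigma>2G$.* Take $\psi=\sigma$. Then

$$m_k=G+\beta\sigma\frac{(-1)^k-a^k}{1+a},$$

which is positive for even $k$ and negative for odd $k$. The iterates alternate between $x_0$ and $x_0-\eta$, where $f'=G$.

*Case 3: $\gamma\delta\eta\ge8\beta G$.* Let $A\in[\delta\eta/4,\delta\eta/2]$, and let $\psi$ interpolate linearly between the values $\psi(x_0+j\eta)=-(-1)^jA$ for $j\in\mathbb Z$. This function is $\delta$-Lipschitz and bounded by $\pi G\le\sigma$.

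As long as all steps have length $\eta$, we have $\psi(x_k)=-(-1)^kA$. Hence $q_k=-B$, where $B:=(\beta+2a\gamma)A\ge\gamma A\ge2\beta G$. While $x_k\ge x_0/2$,

$$m_k=G-B(1-a^k)/\beta.$$

Choose $A$ outside the countable set for which this expression vanishes at some $k$. Then every step has length $\eta$.

The sequence $m_k$ is nonincreasing and falls by at least $B/2$ per step while it is positive. The iterates therefore descend a distance of at most

$$\eta\Big(1+\frac{2G}B\Big)\le\frac{(2\pi+8)G}{\gamma\delta}\le\frac{x_0}2.$$

They then move uphill forever, so $F_k=G$ for all $k$.

*Case 4.* Now $\eta<8\beta G/(\gamma\delta)\le16G^2/(\gamma\delta\sigma)$. With $\psi=0$, we have $F_k=G$ for all $k\le x_0/(2\eta)$. This threshold is at least $\gamma\delta\sigma\Delta/(32G^3)=\gamma\delta\sigma\Delta/(256\varepsilon^3)$. □

## E CONCLUSION

On a shuffled stream, the refresh noise stored in the momentum is correlated with the next transport sample. The resulting bias is proportional to $\gamma(1-\tau)$, so a balanced split only halves it. For fixed $n$ and under the assumptions of Theorem 1, full decoupling removes this bias and attains $\Theta(\varepsilon^{-5/2})$, the best rate in the constant-parameter Euclidean VENUS family. The sharp dependence on $n$ and the corresponding classification for LMO updates remain open.
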